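# The price of instance optimality in certified distribution learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study procedures that estimate an arbitrary distribution on $\mathbb N$ and also report an empirical bound on their total variation error. At each distribution, our benchmark is the smallest bound that any valid procedure can report from $m$ samples, even one designed for that distribution up to relabeling. We construct a single procedure that matches this benchmark at every distribution, within a factor $1+o(1)$, from $\tilde O(m^{7/6})$ samples. The exponent $7/6$ is optimal, while the empirical distribution may need about $m^{3/2}$ samples. We also determine what is possible below the threshold. With $m^{1+\gamma}$ samples, $0<\gamma<1/6$, the optimal additive loss is $m^{-\alpha(\gamma)}$ up to logarithmic factors, where
$$\alpha(\gamma)=\min_{\ell\in\mathbb N}\Big\{(2\ell-1)\gamma+\frac1{4\ell}\Big\}.$$
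This curve has infinitely many phase transitions, and the same procedure attains all of it.

## 1 Introduction

On an infinite alphabet, no sample size guarantees a small total variation (TV) error in advance. An estimate therefore needs an error bound computed from the data. Cohen, Kontorovich and Wolfer [6] gave one for the empirical distribution $\hat\mu_m$ of $m$ samples. For every $\mu$, with probability at least $1-\delta$,
$$\|\hat\mu_m-\mu\|_{\rm TV}\le\Phi_m+3\sqrt{\frac{\log(2/\delta)}{2m}},\qquad \Phi_m=\frac1{\sqrt m}\sum_i\sqrt{\hat\mu_m(i)}.$$

They also wanted the bound to be the best possible for the distribution at hand, among all estimator-bound pairs. In this direction they proved that no pair has an expected bound of at most a small multiple of $\mathbb E\Phi_m$ for all $\mu$ at once. That result concerns the hardest distribution with a given value of $\mathbb E\Phi_m$. It leaves open how small a bound can be certified at a given $\mu$, and whether one pair can certify that much at every $\mu$.

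**Our contributions.** We answer this question for the benchmark (1) below, which allows a different competing pair for each $\mu$. Theorem 2.1 gives a pair that matches the benchmark everywhere from $\tilde O(m^{7/6})$ samples, with leading constant one and no additive loss. Theorem 2.2 bounds its loss at smaller sample sizes. Theorem 2.3 shows that both results are optimal up to logarithmic factors. Proposition 2.4 shows that no bound attached to the empirical distribution comes close.

The main technical tools are a higher-order comparison of permutation mixtures (Lemma 3.2) and a way to turn approximately matching moments into exactly matching ones (Lemma 3.3).

**Definitions, notation and setting.** Let $\Delta_{\mathbb N}$ be the set of distributions on $\mathbb N=\{1,2,\dots\}$, and let $\|\cdot\|_{\rm TV}=\frac12\|\cdot\|_1$. A *pair* $(\tilde\mu,\Psi)$ is a possibly randomized function of an iid sample. It returns a nonnegative summable sequence $\tilde\mu$ and a number $\Psi$. The pair is *$\delta$-valid* if
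$$\mathbb P_\nu\big(\|\tilde\mu-\nu\|_{\rm TV}\le\Psi\big)\ge1-\delta\quad\text{for all }\nu\in\Delta_{\mathbb N},$$
and *valid* if it is $1/10$-valid. To *give up* is to return $(0,1/2)$, which is always correct. As in [16], estimates need not be normalized. Normalizing at most doubles the error, so it affects none of our exponents.

The *certifiable radius* of $\mu$ is
$$\rho_m(\mu)=\inf\Big\{r:\ \text{some valid pair on $m$ samples has }\ \inf_\pi\mathbb P_{\mu\circ\pi}(\Psi\le r)\ge\tfrac12\Big\},\tag{1}$$
where $\pi$ ranges over the permutations of $\mathbb N$. The competitor may thus know the multiset of probabilities of $\mu$. It does not know their labels, and it must remain valid when its knowledge is wrong.

We write $C,c$ for positive constants that may change from line to line. They are universal unless a subscript or the text says otherwise. The squared Hellinger distance $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ is subadditive over products and satisfies ${\rm TV}^2\le H^2\le\chi^2$.

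For a compactly supported probability measure $G$ on $\mathbb R$ with quantile function $G^{-1}$, put
$$\mathfrak m_k(G)=\int t^k\,dG,\qquad D(G)=\min_c\int|t-c|\,dG=\int_0^{1/2}\big(G^{-1}(1-u)-G^{-1}(u)\big)\,du .$$
The functional $D$ is concave, and it is 1-Lipschitz in the Wasserstein distance $W_1$. We identify a vector $x\in\mathbb R^s$ with its empirical measure.

We use three standard facts about $Y\sim{\rm Poi}(\lambda)$. First, Chernoff's bound gives
$$\mathbb P\big(|\sqrt Y-\sqrt\lambda|>t\big)\le2e^{-t^2}.\tag{2}$$
Second, for a polynomial $P$, replacing powers by falling factorials gives an unbiased estimator $\hat P(Y)$ of $P(\lambda)$, with
$${\rm Var}\,\hat P(Y)=\sum_{k\ge1}\lambda^kP^{(k)}(\lambda)^2/k!.\tag{3}$$
Third, the likelihood ratio $\Gamma(t)=e^{-t\sqrt\lambda}(1+t/\sqrt\lambda)^Y$ of ${\rm Poi}(\lambda+t\sqrt\lambda)$ to ${\rm Poi}(\lambda)$ is entire in $t$, and
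$$\mathbb E\,\Gamma(t)\overline{\Gamma(t')}=e^{t\overline{t'}}.\tag{4}$$
Both (3) and (4) follow from $\mathbb E(1+t)^Y(1+t')^Y=e^{\lambda(t+t'+tt')}$.

**Related work.** Valiant and Valiant [16] compete in TV with an oracle that knows $\mu$ up to relabeling, at an additive cost of $o(1)$. For relative entropy, the corresponding regret was studied in [14] and determined up to logarithms in [10]. Those oracles certify nothing. Moreover, an additive $o(1)$ does not resolve the polynomially small radii at issue here. Empirical bounds in $\ell_\infty$ appear in [5].

A valid pair is an honest confidence ball. The link between the radii of such balls and testing goes back to Li [12], and adaptation over families of models is studied in [3, 15]. Our benchmark is instead of the order-oblivious kind introduced in [2]. Narayanan et al. [13] give nearly instance-optimal stopping rules for learning in $\ell_\infty$ and Kolmogorov distance. Dughmi and Pour [7] compete with certifiable error rates in classification, at a quadratic cost in samples.

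The exponent $7/6$ appeared in a lower bound of Acharya et al. [1] for competitive closeness testing. We borrow the idea of using many well-separated probability levels from that line of work. Our estimator uses local moment matching [8] and is related to the linear program of [16]. The priors in our lower bound match moments in the manner of [11, 4]. Han and Niles-Weed [9] compared a permutation mixture with its iid counterpart. Lemma 3.2(a) is essentially their result, and Lemma A.1 adapts their permanent bound. The interpolation step in Lemma 3.3 follows the moment comparison technique of Wu and Yang [18].

## 2 Main results

Let
$$K_m(\mu)=\big|\{\lfloor\sqrt{m\mu(i)}\rfloor:i\in\mathbb N\}\big|$$
be the number of probability levels of $\mu$ that $m$ samples can tell apart. Since $\sum_{k<K_m(\mu)}k^2\le m$, we have $K_m(\mu)\le1+(3m)^{1/3}$.

**Theorem 2.1.** *For all $n\in\mathbb N$ and $\delta\in(0,1/10]$ there is a $\delta$-valid pair $(\mu^\star_n,\Psi^\star_n)$ on $n$ samples with the following property. For all $\mu\in\Delta_{\mathbb N}$ and $m\in\mathbb N$ such that $n\ge Cm\sqrt{K_m(\mu)}\log^4(n/\delta)$, with probability at least $1-\delta$,*
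$$\|\mu_n^\star-\mu\|_{\rm TV}\le\Psi_n^\star\le\Big(1+\frac C{\log(n/\delta)}\Big)\rho_m(\mu).$$
*In particular, $n\ge Cm^{7/6}\log^4(n/\delta)$ suffices for every $\mu$.*

The pair does not depend on $m$ or $\mu$, and it is computed by linear programming. Below the threshold it incurs an additive loss.

**Theorem 2.2.** *Fix $\gamma\in(0,1/6)$ and $\delta\in(0,1/10]$. Let $m\ge m_0(\gamma,\delta)$ and $n=\lceil m^{1+\gamma}\rceil$. For every $\mu\in\Delta_{\mathbb N}$, with probability at least $1-\delta$,*
$$\Psi_n^\star\le\Big(1+\frac C{\log m}\Big)\rho_m(\mu)+m^{-\alpha(\gamma)}\log^{C_\gamma}m,\qquad\alpha(\gamma)=\min_{\ell\in\mathbb N}\Big\{(2\ell-1)\gamma+\frac1{4\ell}\Big\}.$$

No pair does better, even if it is allowed a diverging factor in front of $\rho_m$.

**Theorem 2.3.** *Let $\ell\in\mathbb N$, $m\ge m_0(\ell)$ and $n=Rm$, where $1\le R^{6\ell}\le m/\log^Cm$. For every valid pair on $n$ samples there is a finitely supported $\mu$ under which, with probability at least $3/4$,*
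$$\Psi\ge\rho_m(\mu)\log m+\frac{R^{1-2\ell}\,m^{-1/(4\ell)}}{\log^Cm}.$$

The case $\ell=1$ shows that $7/6$ is optimal. If the minimum defining $\alpha(\gamma)$ is attained at some $\ell\ge2$, then $\gamma\le1/(8\ell(\ell-1))$, so $6\ell\gamma<1$. Theorem 2.3 therefore applies to the minimizing $\ell$ and matches Theorem 2.2 for every $\gamma\in(0,1/6)$. Up to logarithms, the optimal loss is as follows.

| Range of $\gamma$ | Optimal additive loss |
|---|---|
| $\gamma>1/6$ | $0$ |
| $1/16\le\gamma<1/6$ | $m^{-\gamma-1/4}$ |
| $1/48\le\gamma\le1/16$ | $m^{-3\gamma-1/8}$ |
| $\frac1{8\ell(\ell+1)}\le\gamma\le\frac1{8\ell(\ell-1)}$, $\ \ell\ge3$ | $m^{-(2\ell-1)\gamma-1/(4\ell)}$ |

As $\gamma\to0$ we have $\alpha(\gamma)\sim\sqrt{2\gamma}$. At equal sample sizes, Theorem 2.3 with $R=1$ rules out every guarantee of the form $\Psi\le C\rho_m(\mu)+m^{-c}$. We have not optimized the powers of the logarithms.

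The exponents have a simple explanation. Suppose we have $R$ times as much data as the competitor, and consider a cluster of nearly equal probabilities. A change in its $k$th moment that we can barely detect contributes about $R^{-k}$ to the competitor's squared Hellinger distance. To profit from the $k$th moment, the competitor must therefore pool $R^k$ clusters. Error certificates come from nonnegative polynomials, so the relevant orders are $k=2\ell$. There are at most about $m^{1/3}$ clusters, so no advantage survives once $R^2\gg m^{1/3}$.

Finally, the empirical distribution is polynomially worse than our pair.

**Proposition 2.4.** *Let $m$ be large and let $\mu$ be uniform on $d=\lfloor m/(4\log m)\rfloor$ points. Then $\rho_m(\mu)\le Cm^{-1/4}$. For every $n\ge m$, we have $\|\hat\mu_n-\mu\|_{\rm TV}\ge c\sqrt{d/n}$ with probability at least $0.99$.*

Hence $\hat\mu_n$, with any valid bound, needs $n\ge cm^{3/2}/\log m$ to come within a constant factor of $\rho_m$.

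## 3 Proofs

### 3.1 The pair and its validity

Let $L=\lceil C_0\log(n/\delta)\rceil$ for a large universal constant $C_0$, and let $N=n/(4L)$.

1. **Batches.** Draw $L+1$ independent ${\rm Poi}(N)$ batch sizes, and give up if their sum exceeds $n$. For the analysis we extend the sample indefinitely. The counts $Y^{(t)}_i\sim{\rm Poi}(N\mu(i))$, $0\le t\le L$, are then independent.

2. **Cells.** Let $i^*$ be a most frequent symbol in batch 0. For $j\ge40$, put
$$B_j=\Big\{i\ne i^*:\Big\lfloor\sqrt{Y_i^{(0)}/L}\Big\rfloor=j\Big\},\qquad s_j=|B_j|,\qquad a_j=\frac{j^2L}N,\qquad\sigma_j=\frac{5jL}N.$$
Empty cells are ignored. Let $B_\circ$ be the infinite set of all remaining symbols other than $i^*$. Define the unknown vector $x^j=((\mu(i)-a_j)/\sigma_j)_{i\in B_j}$.

3. **Moments.** For $1\le k\le L$, each batch $t\ge1$ gives an unbiased estimate of $\mathfrak m_k(x^j)$, as in (3). Let $\hat{\mathfrak m}_{jk}$ be the median of these $L$ estimates.

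4. **Linear programs.** Let $\mathcal G_j$ be the set of probability measures $G$ on $[-1,1]\cap n^{-1}\mathbb Z$ with $|\mathfrak m_k(G)-\hat{\mathfrak m}_{jk}|\le2^{k+1}/\sqrt{s_j}$ for all $k\le L$. Give up if this set is empty. Otherwise let $c_j$ attain the minimum in
$$U_j=\min_{c\in[-1,1]}\max_{G\in\mathcal G_j}\int|t-c|\,dG=\max_{G\in\mathcal G_j}D(G).\tag{5}$$
The second equality is the minimax theorem.

5. **Output.** Let $Z_\circ$ and $Z_*$ be the total counts of $B_\circ$ and of $\mathbb N\setminus\{i^*\}$ in batch 1. Set $\mu_n^\star$ equal to $a_j+\sigma_jc_j$ on $B_j$, to $0$ on $B_\circ$, and to $(1-Z_*/N)_+$ at $i^*$. With ${\rm dev}(Z)=2\sqrt{LZ}+L$, define
$$2\Psi_n^\star=\sum_js_j\sigma_jU_j+\frac{Z_\circ+{\rm dev}(Z_\circ)+{\rm dev}(Z_*)}N+\frac1n.$$

Let $\mathcal E$ be the event that the batches fit in the sample and that:

- (E1) $|(Y_i^{(0)})^{1/2}-(N\mu(i))^{1/2}|\le\sqrt L$ for all $i$;
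- (E2) $|Z^{1/2}-\mathbb E[Z\mid Y^{(0)}]^{1/2}|\le\sqrt L$ for $Z=Z_\circ$ and $Z=Z_*$;
- (E3) $|\hat{\mathfrak m}_{jk}-\mathfrak m_k(x^j)|\le2^{k/2+1}/\sqrt{s_j}$ for all $j$ and all $k\le L$.

To control (E1), apply (2) to the at most $Ne^{L/2}$ symbols with $N\mu(i)\ge e^{-L/2}$. For the other symbols use $\mathbb P(Y_i^{(0)}\ge2)\le(N\mu(i))^2$. Thus (E1) fails with probability at most $3Ne^{-L/2}$. By (2), (E2) fails with probability at most $4e^{-L}$.

Under (E1),
$$j-1\le\sqrt{N\mu(i)/L}\le j+2\quad(i\in B_j),\qquad\sqrt{N\mu(i)/L}\le41\quad(i\in B_\circ).\tag{6}$$
It follows that $x^j\in[-1,1]^{s_j}$ and that $N\mu(i)/(N\sigma_j)^2\le1/L$ on $B_j$. By (3), the estimate of $(x_i^j)^k$ has variance at most $\sum_r\binom kr(k/L)^r\le2^k$. Chebyshev's inequality, followed by Hoeffding's, shows that each median violates (E3) with probability at most $e^{-L/8}$. There are at most $nL$ medians when the batches fit.

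So for large $C_0$, the probability that the batches fit but $\mathcal E$ fails is at most $\delta/2$. They fail to fit with probability at most $e^{-n/6}$. Hence $\mathbb P(\mathcal E)\ge1-\delta$ when $n\ge L$.

On $\mathcal E$, rounding $x^j$ to the grid changes its $k$th moment by at most $k/(2n)$, and so gives a member of $\mathcal G_j$. The $\ell_1$ error on $B_j$ is therefore at most $s_j\sigma_j(U_j+1/n)$, and $\sum_js_j\sigma_j\le1$. Condition (E2) bounds the errors on $B_\circ$ and at $i^*$. The reported bound is thus correct on $\mathcal E$, which proves $\delta$-validity.

We also record that, on $\mathcal E$,
$$|\mathfrak m_k(G)-\mathfrak m_k(x^j)|\le2^{k+2}/\sqrt{s_j}\qquad\text{for all }G\in\mathcal G_j\text{ and all }k\ge1.\tag{7}$$
For $k>L$ this is trivial, because $2^L\ge n\ge s_j$.

### 3.2 Proof of Theorems 2.1 and 2.2

We turn the maximizers in (5) into a prior that the competitor can neither learn nor distinguish from a relabeling of $\mu$. This takes three lemmas, which are proved in the appendices.

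Put $M=20m$. A *block prior* is a random finite measure $\nu$ on $\mathbb N$ with the following properties:

- $\|\nu\|_1\ge1/2$ and $\mathbb E\|\nu\|_1=1$.
- Its restrictions to finitely many disjoint finite sets, the blocks, are independent and take finitely many values.
- It is deterministic outside the blocks.

Given $\nu$, let $Y_i\sim{\rm Poi}(M\nu(i))$ be independent. Let $b$ be the sum over blocks of the Bayes $\ell_1$ risks of estimating $\nu$ from $Y$. Let $V^2$ be the sum over blocks of the squared $\ell_1$ diameters of their sets of values.

A pair on $m$ samples is *run on $Y$* by listing the observations in random order and passing it the first $m$. These are iid from $\nu/\|\nu\|_1$. If there are fewer than $m$, which has probability below $0.01$, we give up.

**Lemma 3.1.**

*(a) Under a block prior, every valid pair run on $Y$ reports $2\Psi\ge b-6V$ with probability at least $0.89$.*

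*(b) Consider a mixture of block priors, each with $b-6V\ge r$. If the law of $Y$ is within TV distance $1/10$ of its law under some random relabeling of $\mu$, then $2\rho_m(\mu)\ge r$.*

*(c) A block with two equally likely values $u,u'$ has Bayes risk at least $\frac12\|u-u'\|_1\big(1-\sqrt M\|\sqrt u-\sqrt{u'}\|_2\big)$.*

*(d) With $w=1-\max_i\mu(i)$ and $\tau=\sqrt{w/m}+1/m$, we have $\tau\le C\rho_m(\mu)$.*

Call a probability measure $G$ on $[-3,3]$ *$\beta$-close* to $x\in[-1,1]^s$ if $|\mathfrak m_k(G)-\mathfrak m_k(x)|\le\beta^k/\sqrt s$ for all $k\ge1$.

**Lemma 3.2.** *Let $\beta\ge4$, $0<h\le1/(10\beta)$, $\sqrt\lambda\ge8h$ and $x\in[-1,1]^s$. Put*
$$P_t={\rm Poi}(\lambda+ht\sqrt\lambda),\qquad P_G=\int P_t\,dG(t),\qquad\mathbf P_x=\frac1{s!}\sum_\pi\bigotimes_{i=1}^sP_{x_{\pi(i)}}.$$

*(a) If $G$ is $\beta$-close to $x$ and has the same mean, then $H^2(\mathbf P_x,P_G^{\otimes s})\le C(\beta h)^4$.*

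*(b) If $\lambda\ge1$, and $y\in[-3,3]^s$ is $\beta$-close to $x$ and has the same first $d$ moments, then $H^2(\mathbf P_x,\mathbf P_y)\le C_d(\beta h)^{2d+2}$.*

**Lemma 3.3.** *Let $\ell\in\mathbb N$, $L\ge1$ and $x\in[-1,1]^s$. Let $G$ be a probability measure on $[-1,1]$ with $|\mathfrak m_k(G)-\mathfrak m_k(x)|\le2^{k+2}/\sqrt s$ for all $k$. Then some $y\in[-2,2]^s$ is $C_\ell$-close to $x$, has the same first $2\ell+1$ moments as $x$, and satisfies*
$$D(y)\ge(1-1/L)D(G)-C_\ell L\,s^{-1/(4\ell)}.$$

Now define
$$h=5\sqrt{LM/N},\qquad Q=(hL)^{-2}=\frac n{2000L^4m}.$$
Both theorems follow from one deterministic statement.

**Proposition 3.4.** *Let $\ell_0\ge0$ be an integer. Suppose that $Q\ge3$, $Q^{2\ell_0+2}\ge30K_m(\mu)$, and $L$ exceeds a constant depending only on $\ell_0$. Then, on $\mathcal E$,*
$$\Psi_n^\star\le\Big(1+\frac CL\Big)\rho_m(\mu)+C_{\ell_0}L\sum_{\ell=1}^{\ell_0}Q^{1-2\ell}m^{-1/(4\ell)}.$$

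Theorem 2.1 is the case $\ell_0=0$, where the sum is empty. Theorem 2.2 is the case $\ell_0=\lceil1/(6\gamma)\rceil$.

*Proof.* Fix an outcome in $\mathcal E$. The cells and the sets $\mathcal G_j$ are now deterministic, and all counts below are fresh. Write $\rho=\rho_m(\mu)$ and $\lambda_j=Ma_j$. Then
$$h\le1/L,\qquad\sqrt{\lambda_j}=jh/5\ge8h,\qquad M\sigma_j=h\sqrt{\lambda_j},\qquad\sigma_j\le a_j/8.$$

We have $1-\mu(i^*)\le4w$. This is trivial if $w\ge1/4$, and otherwise (E1) forces $i^*$ to be the heaviest symbol. Since $L/N=h^2/(500m)$, conditions (E2) and (6) give
$$2\Psi_n^\star\le\mu(B_\circ)+\sum_js_j\sigma_jU_j+Ch\tau,\qquad\sum_js_j\sigma_j^2+\sum_{i\in B_\circ}\mu(i)^2\le Ch^2\tau^2.\tag{8}$$

*Step 1: few cells matter.* Assign cell $j$ to *group* $g=\lfloor jh\rfloor$. By (6), $|jh-\sqrt{500m\mu(i)}|\le2h$ for $i\in B_j$. So there are at most $30K_m(\mu)$ nonempty groups.

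In each group, sort the symbols by cell index, and let $j^*$ be the cell index of a median symbol. Call a cell *central* if $|j-j^*|\le L$, and *peripheral* otherwise. Match the first symbol of the group with the last, the second with the second to last, and so on. Keep the couples that contain a symbol from a peripheral cell. They cover all such symbols.

A kept couple $i\in B_j$, $i'\in B_{j'}$ has $L<j'-j<1/h$. By (6),
$$\mu(i')-\mu(i)\ge\frac{L-3}5(\sigma_j+\sigma_{j'}),\qquad\sqrt{2M}\big(\sqrt{\mu(i')}-\sqrt{\mu(i)}\big)\le\frac{\sqrt2(1+3h)}5\le\frac12.$$
Swap the masses of each couple independently with probability $1/2$. This is a block prior that only relabels $\mu$. The second inequality gives $V^2\le4w/M$, and Lemma 3.1(c) gives $b\ge\frac12\sum(\mu(i')-\mu(i))$. By parts (b) and (d) of that lemma, and since $U_j\le1$,
$$\sum_{j\text{ peripheral}}s_j\sigma_jU_j\le C\rho/L.\tag{9}$$

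*Step 2: the prior.* Rank the nonempty groups $1,2,\dots$ in increasing order of $g$. The *type* of a group, and of its cells, is the least $\ell\ge0$ for which its rank is at most $Q^{2\ell+2}$. All types are at most $\ell_0$. There are at most $3LQ^{2\ell+2}$ central cells of type $\ell$. For type $\ell\ge1$ we have $g\ge Q^{2\ell}-1$, so $\lambda_j\ge g^2/25\ge1$.

Let $G_j$ attain the maximum of $D$ in (5). Define $\nu$ by making the following choices independently.

- *Central cells of type 0.* Translate $G_j$ so that its mean is that of $x^j$. By (7), the shift is at most $\min\{2,8/\sqrt{s_j}\}$, so the translate is 16-close to $x^j$. Draw $\xi_i$ iid from the translate and set $\nu(i)=a_j+\sigma_j\xi_i$. Put $D_j=U_j$.

- *Central cells of type $\ell\ge1$.* Apply Lemma 3.3 to $x^j$ and $G_j$ to obtain $y^j$. Place the values $a_j+\sigma_jy_i^j$ on $B_j$ in uniformly random order. Put $D_j=D(y^j)$.

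- *The set $B_\circ$.* Choose a finite $F\subset B_\circ$ with $\mu(B_\circ\setminus F)\le h\tau/2$. Match the symbols of $F$ with distinct symbols of $B_\circ\setminus F$. Swap the masses of each couple with probability $1/2$.

Elsewhere let $\nu=\mu$. Then $\mathbb E\|\nu\|_1=1$. Also $\|\nu\|_1\ge1/2$, because $\nu(i)\ge\frac59\mu(i)$ on every cell.

*Step 3: the prior resembles $\mu$.* Compare $\nu$ with the random relabeling of $\mu$ that permutes each central cell uniformly and makes the same random swaps in $B_\circ$. Under both, the counts of different cells are independent, and the two laws differ only on central cells. By Lemma 3.2, their squared Hellinger distance is at most
$$\sum_{\ell=0}^{\ell_0}3LQ^{2\ell+2}\,C_\ell h^{4\ell+4}=\sum_{\ell=0}^{\ell_0}3C_\ell L^{-4\ell-3}\le\frac1{100}.$$

*Step 4: the prior is hard to learn.* In a central cell of type $\ell\ge1$, match the smallest value with the largest, the second smallest with the second largest, and so on. The differences within couples sum to $s_j\sigma_jD_j$. A uniformly random order can be generated as a uniformly random order followed by independent fair swaps of these couples. Conditionally on the first stage, $\nu$ is a block prior. Its blocks are these couples, the couples in $B_\circ$, and the single symbols of central cells of type 0.

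For a single symbol, generate $\xi_i$ by drawing $u$ uniformly from $(0,1/2)$ and then choosing fairly between the quantiles at $u$ and $1-u$. Revealing $u$ can only lower the Bayes risk.

In all three cases, the last factor in Lemma 3.1(c) is at least $1-12h$. Therefore
$$b\ge(1-12h)\Big(\mu(B_\circ)-h\tau+\sum_{j\text{ central}}s_j\sigma_jD_j\Big),$$
and $V\le Ch\tau$ by (8). Combining Lemma 3.1(b),(d) with (8), (9) and Lemma 3.3, we get
$$\Psi_n^\star\le\Big(1+\frac CL\Big)\rho+C_{\ell_0}L\sum_{\ell=1}^{\ell_0}\ \sum_{\substack{j\text{ central}\\ \text{of type }\ell}}\sigma_js_j^{1-1/(4\ell)}.$$

*Step 5: the remainder.* Fix $\ell\ge1$ and put $\theta=1/(4\ell)$. We have $\sum_js_j\lambda_j\le2M$. By Hölder's inequality, the inner sum is
$$\frac hM\sum_j(s_j\lambda_j)^{1-\theta}(\lambda_j^{1-2\ell})^\theta\le2hM^{-\theta}\Big(3L\sum_{g\ge Q^{2\ell}-1}(g/5)^{2-4\ell}\Big)^\theta\le C_\ell\,hL\,m^{-\theta}Q^{3/2-2\ell}.$$
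Since $hL=Q^{-1/2}$, the proposition follows. ∎

### 3.3 Proof of Theorem 2.3

In this proof, constants may depend on $\ell$, and $m$ is large. Put
$$J=\lceil2\log_2m\rceil,\quad\kappa=J^{-4},\quad K=\lceil R^{2\ell}\kappa^{-32}\rceil,\quad s=\Big\lfloor\frac m{K^3J^2}\Big\rfloor,\quad\sigma=\frac{c_1s^{-1/(4\ell)}}{\sqrt{nsK}},$$
where $c_1$ is a small constant. The hypothesis on $R$ ensures that $s\ge1$. The hard distribution will have $K$ levels of $s$ symbols each.

**A family of shapes.** Let $S=\{i,\,i+\kappa^4:i=0,\dots,\ell-1\}$. The Lagrange basis polynomials $l_x$, $x\in S$, have coefficients $O(\kappa^{-4})$. For $v\in\mathbb C$, put $u=\kappa^6\sqrt v$ and $E_x(v)=\frac12(l_x(u)+l_x(-u))$. This is a polynomial in $v$, and $|E_x(v)-\mathbf 1[x=0]|\le C_1\kappa^8$ for $|v|\le2$.

Let $G_0$ put mass $C_1\kappa^8$ on each nonzero point of $S$ and the remaining mass on $0$. Define
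$$G_v=G_0+\tfrac14(\delta_u+\delta_{-u})-\tfrac12\sum_{x\in S}E_x(v)\delta_x.$$
For $v\in[0,1]$ this is a probability measure. Lagrange interpolation shows that its first $2\ell-1$ moments do not depend on $v$. For $|v|\le2$ and $k\ge2\ell$, we have $|\mathfrak m_k(G_v)-\mathfrak m_k(G_0)|\le\ell^k$.

**Two laws for $v$.** Consider the divided difference on the nodes $0$, $\kappa^2$ and $v_i=i^2/J^2$, $1\le i\le J$. It gives node $v$ the weight $\omega(v)=\prod_{v'\ne v}(v-v')^{-1}$ and annihilates polynomials of degree at most $J$. Its positive and negative parts, normalized, are thus probability measures with the same first $J$ moments. Call them $\Pi_0$ and $\Pi_1$, where $\Pi_0$ is the one that charges $0$.

The measure $\Pi_1$ is supported on $[\kappa^2,1]$. The weights at $0$ and $\kappa^2$ have opposite signs, and
$$\Big|\frac{\omega(v_i)}{\omega(0)}\Big|=\frac{\kappa^2}{v_i-\kappa^2}\cdot\frac{2\,(J!)^2}{(J-i)!\,(J+i)!}\le\frac{4\kappa^2J^2}{i^2}.$$
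Hence $\Pi_0(v\ne0)\le7\kappa^2J^2$.

**Two priors.** Let $Z=s\sum_{j=1}^K(K+j)$ and $b_j=(K+j)/Z-\sigma\mathfrak m_1(G_0)$. Under prior $\iota\in\{0,1\}$, each level $j$ independently draws $v^{(j)}\sim\Pi_\iota$. Its $s$ symbols receive the masses $\nu(i)=b_j+\sigma\xi_i$, with $\xi_i$ iid from $G_{v^{(j)}}$.

Since $\sigma Z\le C/J$, we have $b_j\asymp1/(sK)$ and $\|\nu\|_1\in[1/2,2]$. Given all the $v^{(j)}$, we have $\mathbb E\|\nu\|_1=1$, so $\nu$ is a block prior with singleton blocks. Let $Y_i\sim{\rm Poi}(20n\nu(i))$.

**The priors are indistinguishable.** Let $f_v$ be the mass function of one count at level $j$ given $v^{(j)}=v$. It extends to an entire function of $v$, with $\sum_yf_v(y)=1$. We have $f_0\ge\frac12{\rm Poi}(20nb_j)$. Put $t=\sigma\sqrt{20n/b_j}\le Cc_1s^{-1/(4\ell)}$. For $|v|\le2$ and small $c_1$, (4) gives
$$\sum_y\frac{|f_v(y)-f_0(y)|^2}{f_0(y)}\le2\sum_{k\ge2\ell}\frac{(t\ell)^{2k}}{k!}\le\frac1s.$$
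By Cauchy–Schwarz, $\|f_v^{\otimes s}\|_1\le(1+1/s)^{s/2}\le2$ on this disc. So the $k$th Taylor coefficient of $v\mapsto f_v^{\otimes s}$ has $\ell_1$ norm at most $2^{1-k}$. The terms with $k\le J$ have equal expectations under $\Pi_0$ and $\Pi_1$. The two laws of $Y$ are therefore within TV distance $K2^{-J}\le1/m$.

**The reported bound is large.** Under prior 1, condition on all the $v^{(j)}$. With probability $1/2$, $\xi_i$ is a fair choice between $\pm u$, where $\kappa^7\le u\le\kappa^6$. Apply Lemma 3.1 with $n$ in place of $m$. Part (c) gives $b\ge sK\sigma\kappa^7/3$, while $V\le C\sigma\sqrt{sK}\le CsK\sigma\kappa^{16}$. By part (a), the given pair reports
$$2\Psi\ge\varepsilon:=sK\sigma\kappa^7/4$$
with probability at least $0.89$. Under prior 0 it therefore does so with probability at least $0.88$. Substituting the parameters gives
$$\varepsilon\ge c\,\kappa^7J^{-1}m^{-1/(4\ell)}K^{3/(4\ell)-1}R^{-1/2}\ge cJ^{-157}R^{1-2\ell}m^{-1/(4\ell)}.\tag{10}$$

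**Choice of $\mu$.** Let $q(t)=\prod_{i=0}^{\ell-1}(t-i)$. Put $r_j=\kappa^8$ if $v^{(j)}=0$, and $r_j=\kappa^6$ otherwise. Define
$$P_j(t)=t^2+r_j+q(t)^2/r_j.$$
Then $|t|\le CP_j(t)$ on $\mathbb R$. Indeed, $|t|\le C|q(t)|$ for $|t|\le1/2$, and $|t|\le2t^2$ otherwise.

Directly from the definition of $G_v$, the integral $\int P_j\,dG_{v^{(j)}}$ is at most $C\kappa^8$ if $v^{(j)}=0$, and at most $C\kappa^6$ otherwise. Write $W(\xi)=\sum_j\sum_{i\text{ in level }j}P_j(\xi_i)$. By Markov's inequality, for a large constant $C_2$, prior 0 gives probability at least $0.9$ to the event
$$W(\xi)\le W_0:=C_2\,sK\kappa^8J^2.$$
Some realization in this event makes $2\Psi\ge\varepsilon$ with conditional probability at least $0.78$. Fix it and put $\mu=\nu/\|\nu\|_1$. On $n$ samples from $\mu$, the pair reports $2\Psi\ge\varepsilon$ with probability at least $3/4$.

It remains to prove that $\rho_m(\mu)\le C\sigma W_0$. Since $\sigma W_0\le C\varepsilon/J^2$, the theorem then follows from (10).

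**The competitor.** Divide $b_j$ and $\sigma$ by $\|\nu\|_1$, so that $\mu(i)=b_j+\sigma\xi_i$. The competitor knows $b_j$, $\sigma$ and $P_j$. It uses two independent batches of size ${\rm Poi}(m/4)$, and gives up if they do not fit.

It assigns each symbol seen in the first batch to the level $j$ for which $\sqrt{mb_j/4}$ is nearest to the square root of its count. It gives up unless every level receives exactly $s$ symbols. Its estimate $\tilde\mu$ is $b_j$ on level $j$ and zero elsewhere.

Let $\mu'$ be an arbitrary sampling distribution, and condition on the first batch. Put $x_i=(\mu'(i)-b_j)/\sigma$ for $i$ assigned to level $j$, and let $W=W(x)$. The unassigned symbols have total mass $\sigma(\sum\xi_i-\sum x_i)$. Therefore
$$\|\tilde\mu-\mu'\|_1\le2\sigma\sum|x_i|+\sigma\sum|\xi_i|\le C_3\,\sigma(W+W_0).\tag{11}$$

Let $\hat W$ be the unbiased estimate of $W$ from the second batch, and put $\Sigma^2=Rs^{1/(2\ell)}\ge1$. We have
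$$\frac{4\mu'(i)}{m\sigma^2}\le C\Sigma(\Sigma+|x_i|),\qquad|P_j^{(k)}(x_i)|\le\frac{C(\Sigma+|x_i|)^{2\ell-k}}{r_j}\quad(1\le k\le2\ell).$$
By (3), symbol $i$ contributes to the variance of $\hat W$ at most
$$Cr_j^{-2}\,\Sigma(\Sigma+|x_i|)^{4\ell-1}\le10^{-3}P_j(x_i)^2+C\kappa^{-16}\Sigma^{4\ell}.$$
The first term on the right covers the case where $|x_i|$ exceeds a large constant multiple of $\Sigma$. The second covers the other case. Since $\Sigma^{4\ell}=R^{2\ell}s\le sK\kappa^{32}$, summing over $i$ gives
$${\rm Var}\,\hat W\le10^{-3}(W^2+W_0^2).$$

The competitor returns $(\tilde\mu,\,3C_3\sigma W_0)$ if $\hat W\le2W_0$, and gives up otherwise. If $W\le4W_0$, its output is correct by (11). If $W>4W_0$, it gives up with probability at least $0.99$, by Chebyshev's inequality. So it is valid.

Finally, let $\mu'$ be a relabeling of $\mu$. Consecutive values of $\sqrt{mb_j/4}$ differ by at least $c\sqrt{m/(sK^3)}\ge cJ$, and the smallest is also at least $cJ$. Each $\sqrt{m\mu(i)/4}$ is within $C$ of the value for its level. By (2), the first batch recovers all levels with probability $1-o(1)$. In that case $W=W(\xi)\le W_0$, so $\hat W\le2W_0$ with probability at least $0.99$. Hence $\rho_m(\mu)\le3C_3\sigma W_0$. ∎

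### 3.4 Proof of Proposition 2.4

We use the identity test of [17]. On $d+1$ points, $O(\sqrt d/\varepsilon^2)$ samples distinguish a given distribution from all those at TV distance more than $\varepsilon$, with error probability at most $1/10$.

The competitor gives up unless the first half of its sample contains exactly $d$ distinct symbols. It then uses the second half to test against the uniform distribution on these symbols, merging all other symbols into one, with $\varepsilon=Cd^{1/4}/\sqrt m$. On acceptance it returns that uniform distribution and $\varepsilon$. Otherwise it gives up.

This pair is valid. Under any relabeling of $\mu$, the first half contains the whole support with probability $1-o(1)$. So $\rho_m(\mu)\le\varepsilon\le Cm^{-1/4}$.

For $n\ge m$, each centered count $T$ satisfies $\mathbb E|T|\ge(\mathbb ET^2)^{3/2}/(\mathbb ET^4)^{1/2}\ge c\sqrt{n/d}$. Thus $\mathbb E\|\hat\mu_n-\mu\|_{\rm TV}\ge c\sqrt{d/n}$. By McDiarmid's inequality, the fluctuations about the mean are $O(n^{-1/2})$. ∎

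## A Analysis of permutation mixtures

Call a family $v_1,\dots,v_s$ in a complex Hilbert space *balanced* if $\sum_a\|v_a\|^2\le s/2$ and $\|\sum_av_a\|^2\le s/2$.

**Lemma A.1.** *If $(u_a)$ and $(v_b)$ are balanced, then $|{\rm perm}(1+\langle u_a,v_b\rangle)_{a,b}|\le2e\cdot s!$.*

*Proof.* By Wick's formula, the permanent equals $\mathbb E\prod_a\zeta'_a\prod_b\overline{\zeta_b}$. Here $\zeta'_a,\zeta_b$ are jointly circular complex Gaussians whose covariances are the inner products of the vectors $(1,u_a)$ and $(1,v_b)$. By Cauchy–Schwarz, it suffices to bound $\mathbb E\prod_b|\zeta_b|^2$.

Let $\theta_1\ge\theta_2\ge\dots\ge0$ be the eigenvalues of the matrix $s^{-1}(1+\langle v_a,v_b\rangle)$. Testing with the all-ones vector gives $\theta_1\ge1$. The trace is at most $3/2$, so $\sum_{i\ge2}\theta_i\le1/2$. With $\bar v=s^{-1}\sum_a v_a$,
$$\theta_1=\max_{|t|^2+\|f\|^2=1}\frac1s\sum_a|t+\langle f,v_a\rangle|^2\le\max\Big(|t|^2+2|t|\|f\|\|\bar v\|+\tfrac12\|f\|^2\Big)\le1+2\|\bar v\|^2\le1+\frac1s.$$

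The variable $s^{-1}\sum_b|\zeta_b|^2$ is distributed as $\sum_i\theta_iE_i$, with $E_i$ iid standard exponentials. The AM–GM inequality therefore gives
$$\frac1{s!}\,\mathbb E\prod_b|\zeta_b|^2\le\sum_{k_1+\dots+k_s=s}\prod_i\theta_i^{k_i}\le\theta_1^s\prod_{i\ge2}\frac1{1-\theta_i}\le2e.\qquad∎$$

**Proof of Lemma 3.2.** Let $\bar P=s^{-1}\sum_aP_{x_a}$ and $\omega=d\bar P/dP_0=s^{-1}\sum_a\Gamma(hx_a)$. Expand $\Gamma(t)=\sum_kt^k\psi_k$, and put $\phi=(\psi_k/\omega)_{k\ge1}$. This is an $\ell_2$-valued function of one count, and $\mathbb E_{\bar P}\phi=0$.

*Moments of $\phi$.* Let $p\ge2$ be even. By Parseval's identity, Jensen's inequality and the convexity of $\omega\mapsto\omega^{1-p}$,
$$\mathbb E_{\bar P}\|\phi\|^p\le\max_{|t|=1,\ u\in[-h,h]}\mathbb E_{P_0}|\Gamma(t)|^p\,\Gamma(u)^{1-p}.$$
With $\epsilon=\lambda^{-1/2}$, the logarithm of the last expectation is
$$\epsilon^{-2}\Big(|1+t\epsilon|^p(1+u\epsilon)^{1-p}-1-\epsilon\big(p\,{\rm Re}\,t+(1-p)u\big)\Big).$$
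For $p=2$ this equals $|t-u|^2/(1+u\epsilon)$, which is at most $\log4$. For $\lambda\ge1$ it is at most $C_p$, by Taylor's theorem in $\epsilon$. Hence
$$\mathbb E_{\bar P}\|\phi\|^2\le4,\qquad\text{and}\qquad\mathbb E_{\bar P}\|\phi\|^p\le C_p\ \text{ if }\lambda\ge1.\tag{12}$$

*An analytic family.* For $y\in[-3,3]^s$ that is $\beta$-close to $x$, and for $z\in\mathbb C$, put
$$u_a^z=\big((zh)^k(y_a^k-\mathfrak m_k(x))\big)_{k\ge1},\qquad f_a^z=\langle u_a^z,\phi\rangle,\qquad F_y^z=\frac1{s!}\,{\rm perm}\big(1+f_a^z(Y_i)\big)_{a,i}.$$
Since $1+f_a^1=dP_{y_a}/d\bar P$, we have $F_y^1=d\mathbf P_y/d\bar P^{\otimes s}$.

Let $|z|\le1/(10\beta h)$. By (12) and $\beta$-closeness, the functions $f_a^z$ form a balanced family in $L^2(\bar P)$. They have mean zero, so Lemma A.1 gives
$$\|F_y^z\|^2_{L^2(\bar P^{\otimes s})}=\frac1{s!}\,{\rm perm}\big(1+\langle f_a^z,f_b^z\rangle\big)\le2e.$$

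The coefficient of $z^k$ in $F_y^z$ is a symmetric polynomial in $y$ of degree at most $k$. It therefore depends only on the first $k$ moments of $y$. Under the hypothesis of (b), $F_x^z-F_y^z$ thus vanishes to order at least $d+1$ at $z=0$. Also, $F_x^z-1$ vanishes to order at least 2, because $\sum_a(x_a-\mathfrak m_1(x))=0$. The Schwarz lemma for Hilbert-valued functions now gives
$$\|F_x^1-1\|^2\le C(\beta h)^4,\qquad\|F_x^1-F_y^1\|^2\le C_d(\beta h)^{2d+2}.\tag{13}$$

*Part (a).* The first bound in (13) controls $H^2(\mathbf P_x,\bar P^{\otimes s})$. Moreover, by (12),
$$\chi^2(P_G\|\bar P)\le4\sum_{k\ge2}h^{2k}\big(\mathfrak m_k(G)-\mathfrak m_k(x)\big)^2\le C(\beta h)^4/s.$$
Subadditivity of $H^2$ and the triangle inequality for $H$ complete the proof.

*Part (b).* To pass from (13) to Hellinger distance, we show that $F_x^1$ is rarely small. Let $\mathcal B$ be the event that the family $(20h\,\phi(Y_i))_{i\le s}$ is balanced in $\ell_2$. Under $\bar P^{\otimes s}$, the Marcinkiewicz–Zygmund inequality in Hilbert space gives $\mathbb E\|\sum_i\phi(Y_i)\|^p\le C_ps^{p/2}\mathbb E\|\phi\|^p$. Jensen's inequality gives $\mathbb E(s^{-1}\sum_i\|\phi(Y_i)\|^2)^{p/2}\le\mathbb E\|\phi\|^p$. Taking $p=2d+2$ and using (12) and Markov's inequality, we get
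$$\bar P^{\otimes s}(\mathcal B^c)\le C_dh^{2d+2}.$$

For $y=x$ and $|z|\le5$, the vectors $u_a^z$ sum to zero and satisfy $\|u_a^z\|^2\le8|zh|^2\le200h^2$. So the family $(u_a^z/(20h))_a$ is balanced. On $\mathcal B$, Lemma A.1 now applies pointwise and gives $|F_x^z|\le2e$ for $|z|\le5$. By the Schwarz lemma, $|F_x^1-1|\le(2e+1)/25<1/2$ on $\mathcal B$.

Finally, $(\sqrt a-\sqrt b)^2\le2(a-b)^2+\mathbf 1[a<1/2]$ for all $a,b\ge0$. Hence
$$H^2(\mathbf P_x,\mathbf P_y)\le2\|F_x^1-F_y^1\|^2+\bar P^{\otimes s}(\mathcal B^c)\le C_d(\beta h)^{2d+2}.\qquad∎$$

## B Exact moment matching

Constants in this appendix depend on $\ell$. Let $d=2\ell+1$, and let $\mathcal Q$ be the set of monic polynomials of degree $\ell$ with all roots in $[-2,2]$. We first show that a measure far from having $\ell$ atoms can have its first $d$ moments moved in any direction.

**Lemma B.1.** *There are constants $c_0>0$ and $B\ge4$ with the following property. Let $X$ be a probability measure on $[-1,1]$ with $\int q^2dX>\eta>0$ for all $q\in\mathcal Q$. Let $|e_k|\le c_0\eta$ for $1\le k\le d$. Then some probability measure $X'$ on $[-2,2]$ satisfies*
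$$\mathfrak m_k(X')-\mathfrak m_k(X)=e_k\quad(k\le d),\qquad|\mathfrak m_k(X')-\mathfrak m_k(X)|\le c_0\eta B^k\quad(k>d).$$

*Proof.* We claim that, for $B$ large and $c_0=1/B$, every real polynomial $P=\sum_k p_kt^k$ with
$$\min_{[-2,2]}P=0,\qquad\sum_{k=1}^d|p_k|=1,\qquad\sum_{k>d}|p_k|B^k\le1\tag{14}$$
satisfies $P\ge c_0q^2$ on $[-1,1]$ for some $q\in\mathcal Q$.

Suppose there are counterexamples with $B\to\infty$. Along a subsequence, they converge uniformly on $|z|\le2$ to a nonconstant polynomial of degree at most $d$. Choose $\varrho\in(1,2)$ such that the limit has no zero on $|z|=\varrho$.

Far along the subsequence, $|P|\ge c$ on this circle. By Hurwitz's theorem, $P$ has at most $d$ zeros $z_i$ inside it. Write $P=U\prod_i(z-z_i)$. The minimum modulus principle gives $|U|\ge c4^{-d}$ on the disc.

Since $P\ge0$ on $[-2,2]$, the real $z_i$ have even multiplicity, and the others come in conjugate pairs. Their number is therefore even, and so at most $2\ell$. Replace each $z_i$ by its real part, and multiply by an even power of $t$ to reach degree $2\ell$. This shows that $P\ge c4^{-d}q^2$ on $[-1,1]$ for some $q\in\mathcal Q$. For large $B$ this is a contradiction, and the claim is proved.

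In the lemma, the constraints with large $k$ hold automatically, because $B\ge4$. Suppose the finitely many remaining constraints cannot be met. Strict separation of compact convex sets then gives a polynomial $P$, whose constant term we choose so that $\min_{[-2,2]}P=0$, such that
$$-\int P\,dX=\min_{X'}\int P\,d(X'-X)>\sum_{k=1}^dp_ke_k+c_0\eta\sum_{k>d}|p_k|B^k.$$
This forces $\sum_{k=1}^d|p_k|>0$, and we normalize that sum to 1. Then (14) holds and $\int P\,dX<c_0\eta$. By the claim, $\int q^2dX<\eta$ for some $q\in\mathcal Q$, a contradiction. ∎

**Proof of Lemma 3.3.** Let $X$ be the empirical measure of $x$. Put $\eta=AL/\sqrt s$ and $r=\eta^{1/(2\ell)}$, where $A$ is a large constant. Then $r\le CLs^{-1/(4\ell)}$. If $\eta\ge1$, then $y=x$ works, since $D(G)\le1\le r$. So assume $\eta<1$, which implies $s>A^2$.

*Case 1: $\int q^2dX\le\eta$ for some $q\in\mathcal Q$.* We show that $y=x$ works. The moment hypothesis gives $\int q^2dG\le C\eta$. Let $t_0$ be a median of $X$, and let $f(t)=\sqrt{(t-t_0)^2+r^2}$. Then $|f^{(k)}|\le Cr^{1-k}$ for $1\le k\le2\ell$.

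Let $I$ be the Hermite interpolant of $f$ at the $2\ell$ roots of $q^2$. Newton's formula bounds its coefficients by $Cr^{1-2\ell}$. The remainder formula gives $|f-I|\le Cr^{1-2\ell}q^2$. Hence $|\int f\,d(G-X)|\le Cr^{1-2\ell}\eta=Cr$, and
$$D(G)\le\int f\,dG\le D(x)+Cr.$$

*Case 2: $\int q^2dX>\eta$ for all $q\in\mathcal Q$.* We first reserve a bounded number of coordinates to absorb rounding errors. The map sending $z\in\mathbb R^d$ to its first $d$ power sums is a local diffeomorphism wherever the coordinates are distinct. Repeating each coordinate many times magnifies its image. So there are a constant $s_0$ and a vector $z^0\in[-1,1]^{s_0}$ with the following property: every change of size at most $d2^{d+1}$ in each of the first $d$ power sums of $z^0$ is realized by some $z\in[-1,1]^{s_0}$.

Let $s'=s-s_0$, which is at least $s/2$ for large $A$. For $k\le d$, put
$$e_k=\frac{Ls_0}{s'}\big(\mathfrak m_k(x)-\mathfrak m_k(z^0)\big)-(L-1)\big(\mathfrak m_k(G)-\mathfrak m_k(x)\big).$$
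Then $|e_k|\le(4s_0+2^{d+2})L/\sqrt s\le c_0\eta$ for large $A$. Take $X'$ from Lemma B.1 and put $G'=(1-1/L)G+X'/L$. By construction,
$$s'\mathfrak m_k(G')+s_0\mathfrak m_k(z^0)=s\,\mathfrak m_k(x)\quad(k\le d),\qquad|\mathfrak m_k(G')-\mathfrak m_k(x)|\le\frac{2^{k+2}+c_0AB^k}{\sqrt s}\quad(k>d).$$

Let $y'$ consist of the quantiles of $G'$ at $(a-\frac12)/s'$, $1\le a\le s'$. Then $W_1(y',G')\le4/s'$, so $s'|\mathfrak m_k(y')-\mathfrak m_k(G')|\le k2^{k+1}$. We can therefore choose $z$ so that $y=(y',z)$ has exactly the same first $d$ moments as $x$.

Since $W_1(y,G')\le C/s$, we have $|\mathfrak m_k(y)-\mathfrak m_k(G')|\le Ck2^k/s$ for all $k$. So $y$ is $C$-close to $x$. Finally, the concavity of $D$ gives
$$D(y)\ge D(G')-C/s\ge(1-1/L)D(G)-C/s.\qquad∎$$

## C Auxiliary lower bounds

**Proof of Lemma 3.1.**

(a) Given $Y$ and the randomness of the pair, the blocks are independent. The loss on a block varies by at most the block's diameter, and its conditional mean is at least the posterior Bayes risk. The posterior Bayes risks are independent across blocks. Each lies between 0 and the diameter, and their sum has mean $b$.

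Apply Hoeffding's inequality to the losses, to the posterior risks, and to $\|\nu\|_1$. Outside an event of probability at most $4e^{-8}<0.01$,
$$\|\tilde\mu-\nu\|_1\ge b-4V,\qquad\big|\|\nu\|_1-1\big|\le2V.$$
The $\ell_1$ distance from $\tilde\mu$ to $\nu/\|\nu\|_1$ is then at least $b-6V$. Validity gives the claim.

(b) By (a), every valid pair run on $Y$ reports $2\Psi\ge r$ with probability at least $0.79$ under the random relabeling. A pair that witnesses a radius $r'$ in (1) reports $\Psi\le r'$ there with probability at least $0.49$. The two events intersect, so $2r'\ge r$.

(c) By the triangle inequality, the Bayes risk is at least $\frac12\|u-u'\|_1(1-{\rm TV})$, where TV is the distance between the two laws of the counts. Now use $H^2({\rm Poi}(\lambda),{\rm Poi}(\lambda'))\le(\sqrt\lambda-\sqrt{\lambda'})^2$.

(d) Suppose the laws of $m$ samples from $\mu$ and from $\mu'$ are within TV distance $1/10$. Then $\rho_m(\mu)\ge\frac12\|\mu-\mu'\|_{\rm TV}$. Otherwise some valid pair would, with probability at least $0.4$ under $\mu$, return a ball that contains $\mu$ and excludes $\mu'$. It would then err with probability at least $0.3$ under $\mu'$.

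First take $\mu'=(1-t)\mu+t\delta_i$, with $\mu(i)\le1/2$ and $t=1/(10m)$. This gives $\rho_m(\mu)\ge c/m$.

If $w>0$, choose a set $S$ with $w/3\le\mu(S)\le1/2$. When the heaviest atom has mass at least $1/3$, that atom or its complement will do. Otherwise, add atoms until their mass reaches $1/3$, and take this set or its complement.

Now take $\mu'=(1-t)\mu+t\mu(\cdot\mid S)$ with $t=\frac1{10}\sqrt{\mu(S)/m}$. Then $\chi^2(\mu'\|\mu)\le1/(100m)$ and $\|\mu-\mu'\|_{\rm TV}\ge t/2$. Hence $\rho_m(\mu)\ge c\sqrt{w/m}$. ∎
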